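# Sharp Bias and Near-Optimal Oracle Complexity for Structured SVMs with Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured SVMs are often trained through a linear programming relaxation in which overlapping factors must agree. Meshi, Srebro and Hazan (2015) replaced the agreement constraints by a quadratic penalty and bounded the resulting bias. For $M$ samples with $q$ factors each, they reach accuracy $\epsilon$ after $O(q^2/(\lambda\epsilon)+Mq^4/\epsilon^2)$ factor maximizations. In this work we improve both results. We first determine the exact worst-case bias for every factor graph and penalty strength. We then give an algorithm whose oracle complexity is logarithmic in the penalty strength. For bounded arity and label sets it uses $O(q^2/(\lambda\epsilon)+Mq^3\log(q/\epsilon))$ factor maximizations, in any feature dimension. When cost is counted in sweeps over the factors of a sample, a lower bound shows that the algorithm is optimal up to one logarithmic factor for $\epsilon\lesssim 1/(\lambda M)$ and samples that are not too small.

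## 1 Introduction

Many prediction tasks in vision, language and biology have outputs made of interacting parts. Structured SVMs (Taskar et al., 2003; Tsochantaridis et al., 2004) learn a score for such outputs by minimizing a regularized hinge loss. Evaluating this loss is NP-hard in general, so it is common to train with a linear programming (LP) relaxation. The relaxation assigns a distribution to each factor and requires agreement on shared variables.

Meshi, Srebro and Hazan (2015), henceforth MSH, proposed to penalize disagreement instead, with a strength proportional to $1/\rho$. Training then requires only maximizations over single factors. Their main theorem states that the penalty raises the optimal value by at most $\rho h/2$, where $h$ grows as $Mq^2$. Their Frank-Wolfe algorithm has a cost linear in $1/\rho$. Together, these bounds put a term $Mq^4/\epsilon^2$ in the cost of solving the original problem.

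In this work we sharpen both steps. We replace $h$ by a sum of local quantities and prove that the resulting bound is attained. We then reduce the cost of the penalty from $1/\rho$ to $\log(1/\rho)$, so that the sample size multiplies only a logarithm of the accuracy. Finally, we prove a lower bound for all randomized methods. The bias bound improves the guarantee of the original algorithm without changing its updates. The new algorithm improves the number of oracle calls, and we make no claim about its running time.

## 2 Related Work

The quadratic penalty of MSH was later studied for MAP inference (Meshi, Mahdavi and Schwing, 2015) and for optimal transport (Blondel et al., 2018). These works also bound its bias. Our analysis rounds inconsistent marginals to consistent ones, an idea used for transport by Altschuler et al. (2017) and for pairwise MAP relaxations by Lee et al. (2020). We apply it one coordinate at a time, which gives the exact worst case for factors of any arity.

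Several training methods use factor maximizations. Yen et al. (2016) combine them with an augmented Lagrangian, and Gidel et al. (2018) give a corrected and more general analysis. The resulting linear rates depend on geometric constants of the instance. Alternatively, one can solve an LP at each of the $O(1/(\lambda\epsilon))$ steps of a method such as that of Lacoste-Julien et al. (2013). With a cutting-plane LP solver, this multiplies $1/(\lambda\epsilon)$ by the number of agreement variables in a sample. That bound is independent of $M$ and remains preferable for very large $M$. Our bound has no geometric constants, and the costs of the weights and of the agreement variables add.

Logarithmic dependence on accuracy is known when all dimensions are charged for, both for decomposable objectives (Dong et al., 2022) and for linear oracles (Halbey et al., 2026). Here such bounds would grow with the number of features. Gladin et al. (2021) and Fomin and Gasnikov (2026) combine a cutting-plane block with a smooth high-dimensional block, for min-min and saddle-point problems respectively. Our objective is nonsmooth in both blocks and is accessed one sample or one factor at a time.

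Our algorithm uses the working sets of Tsochantaridis et al. (2004). As in Dong et al. (2022), it queries the mean of an exponentially weighted outer model, and as in Kalai and Vempala (2006), it gradually lowers a temperature. It differs in minimizing over the weights and integrating only over the agreement variables. The resulting joint distribution need not be log-concave, so we prove a replacement for the centroid inequality of Grünbaum (1960).

## 3 Problem Formulation

We follow the setting of MSH. Each sample $m=1,\dots,M$ has variables $i$ with label sets $Y_i$, where $2\le|Y_i|\le Y_{\max}$, and at least one factor $c$. Factors contain at most $k$ variables. The index $\alpha$ ranges over variables and factors, and takes at most $q$ values per sample. For weights $w\in\mathbb R^d$, the local scores are
$$\theta^{(m)}_\alpha(y_\alpha;w)=w^\top\psi^{(m)}_\alpha(y_\alpha)+\Delta^{(m)}_\alpha(y_\alpha).$$
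Here $\psi$ is the feature difference from the true label and $\Delta$ is the task loss. Both vanish at the true label. As in the proofs of MSH, we assume $\|\psi^{(m)}_\alpha\|\le2R$ and $0\le\Delta^{(m)}_\alpha\le L$.

Agreement variables $\delta^{(m)}_{ci}(y_i)$ define the local maxima
$$\sigma_{mi}=\max_{y_i}\Big[\theta^{(m)}_i(y_i;w)+\sum_{c\ni i}\delta^{(m)}_{ci}(y_i)\Big],\qquad \sigma_{mc}=\max_{y_c}\Big[\theta^{(m)}_c(y_c;w)-\sum_{i\in c}\delta^{(m)}_{ci}(y_i)\Big].$$
The relaxed training problem is to minimize
$$g(w,\delta)=\frac\lambda2\|w\|^2+\frac1M\sum_{m,\alpha}\sigma_{m\alpha}(w,\delta^{(m)}).\tag{1}$$
Let $P(w)=\min_\delta g(w,\delta)$, with minimum $g^*$ and minimizer $w^*$, and let $B\ge\|w^*\|$. Sample $m$ has $D_m=\sum_c\sum_{i\in c}|Y_i|$ agreement variables. Their total $D=\sum_mD_m$ satisfies $M\le D\le MqkY_{\max}$.

A *factor call* returns a maximizer in one $\sigma_{m\alpha}$ at a chosen $(w,\delta)$, together with its feature difference and loss. Each iteration of the MSH algorithm makes one such call. A *sweep* makes one call for every $\alpha$ of one sample. Computation on stored answers is not charged.

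## 4 Learning with Soft Constraints

For $\rho>0$, the soft objective is
$$g_\rho(w,\delta)=g(w,\delta)+\frac\rho2\|\delta\|^2 ,$$
and we denote its minimum by $g_\rho^*$. Write $P_\rho(w)=\min_\delta g_\rho(w,\delta)=\frac\lambda2\|w\|^2+\frac1M\sum_mF_m(w)$. Exchanging the minimum over $\delta$ with the local maxima gives
$$F_m(w)=\max_\mu\ \sum_\alpha\langle\theta^{(m)}_\alpha(\cdot\,;w),\mu_\alpha\rangle-\frac1{2\rho M}\sum_{c,\,i\in c}\|\mu_{ci}-\mu_i\|^2.\tag{2}$$
Each $\mu_\alpha$ ranges over distributions on the assignments of $\alpha$, and $\mu_{ci}$ is the $i$-th marginal of $\mu_c$. The loss in $P$ is the same maximum under the constraints $\mu_{ci}=\mu_i$.

### 4.1 Analysis

Theorem 4.1 of MSH states that $0\le g^*_\rho-g^*\le\frac\rho2h$, where $h=M(8Y_{\max}q(BR+L))^2$. We show that the bias is governed by the sensitivity of each factor to a single variable. Define
$$\kappa^{(m)}_{ci}=\max\big\{|\theta^{(m)}_c(y_c;w^*)-\theta^{(m)}_c(y_c';w^*)|:\ y_c,y'_c\text{ differ only at }i\big\},$$
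$$a_i=\frac{\lfloor|Y_i|^2/4\rfloor}{|Y_i|},\qquad \chi_i(\kappa)=\max_{0\le t\le1}\Big(\kappa t-\frac{t^2}{2\rho Ma_i}\Big).$$

**Theorem 4.1.** *For every $\rho>0$,*
$$0\le g^*_\rho-g^*\le\frac1M\sum_{m,c,i\in c}\chi_i(\kappa^{(m)}_{ci})\le\frac\rho2h^*,\qquad h^*=\sum_{m,c,i\in c}a_i\,(\kappa^{(m)}_{ci})^2.\tag{3}$$
*Moreover, $h^*\le4D(BR+L)^2$. If different factors of a sample use disjoint weights and the task loss lies on the singletons, then $h^*\le4MkY_{\max}B^2R^2$.*

We prove this in Appendix A. The constant $h^*$ is always smaller than $h$ by a factor of at least $16Y_{\max}q/k$, and in the last case its bound does not involve $q$. For example, the multi-label model of MSH with Hamming loss has $h^*=M\sum_{i<j}(w^*_{ij})^2\le MB^2$. Their constant is $256Mq^2(BR+L)^2$, where $q=465$ for 30 labels.

The next result shows that (3) is the exact worst case.

**Theorem 4.2.** *Fix $\lambda,\rho>0$, the factor graphs, the label sets, and any numbers $\kappa^{(m)}_{ci}\ge0$. After adding one isolated variable to each sample, there is an instance with these sensitivities for which*
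$$g^*_\rho-g^*=\frac1M\sum_{m,c,i\in c}\chi_i(\kappa^{(m)}_{ci}).$$
*This equals $\frac\rho2h^*$ whenever $\rho Ma_i\kappa^{(m)}_{ci}\le1$ for all $m,c,i$.*

The construction appears in Appendix B. It also shows that the order $D(BR+L)^2$ cannot be reduced, so the linear dependence of the bias on $M$ is real.

Theorem 4.1 improves the guarantee of the original algorithm. Corollary 5.2 of MSH gives an expected $\epsilon$-minimizer of $g_\rho$ after $O\big(\frac{q^2}\epsilon(\frac1\lambda+\frac1\rho)\big)$ iterations, assuming bounded initial suboptimality and suppressing feature norms and factor sizes. Take $\rho=\epsilon/\bar h$ for any $\bar h\ge h^*$. Since $g\le g_\rho$, problem (1) is then solved in $O(q^2/(\lambda\epsilon)+q^2\bar h/\epsilon^2)$ iterations. The term $Mq^4/\epsilon^2$ becomes $Mq^3/\epsilon^2$, or $Mq^2/\epsilon^2$ in the last case of Theorem 4.1. By Theorem 4.2, a better bound on $g^*_\rho-g^*$ cannot remove the factor $1/\epsilon^2$. We therefore turn to a different algorithm.

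## 5 Algorithm

We treat factor calls and sweeps together. Write the loss of sample $m$ in (1) as a sum of $b$ *blocks* $\sigma_{m1},\dots,\sigma_{mb}$. Each block is a maximum of finitely many affine *pieces* that are $r$-Lipschitz in $w$, and a block call returns a maximizing piece. We use two decompositions:

- For factor calls, $b=q$ and $r=2R$. We pad with zero blocks if necessary.
- For sweeps, $b=1$ and $r=\bar R$, where $\bar R$ bounds $\|\sum_\alpha\psi^{(m)}_\alpha(y_\alpha)\|$ over all, possibly inconsistent, local assignments. One can always take $\bar R=2qR$, and $\bar R=2\sqrt qR$ if all $\alpha$ in a sample use disjoint weights.

Each block has a working set of pieces, whose maximum is $\hat\sigma_{m\alpha}\le\sigma_{m\alpha}$. Replacing $\sigma$ by $\hat\sigma$ in $g_\rho$ gives a model $\hat g\le g_\rho$. For an inverse temperature $\beta$, define
$$H(\delta)=\min_w\hat g(w,\delta),\qquad w(\delta)=\arg\min_w\hat g(w,\delta),\qquad p(\delta)\propto e^{-\beta H(\delta)}.$$
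Let $z=(w(\delta),\delta)$, and let $\bar z=(\bar w,\bar\delta)=\mathbb E_pz$. These objects are recomputed whenever $\beta$ or a working set changes.

A *query* of block $(m,\alpha)$ at tolerance $\eta$ makes one block call. It produces a piece $\ell$ and a number $\tilde v$ such that
$$\ell(\bar z)\ge\sigma_{m\alpha}(\bar z)-\eta/b,\qquad|\tilde v-v|\le\eta,\qquad\text{where } v=\mathbb E_p[\ell(z)-\hat\sigma_{m\alpha}(z)].\tag{4}$$
Calling the oracle at $\bar z$ and integrating exactly satisfies (4). The tolerances also allow the means to be estimated, for example by log-concave sampling from $p$ (Lovász and Vempala, 2007).

For $0<\epsilon\le qL$, set
$$K=\Big\lceil\log_2\frac{qL}\epsilon\Big\rceil,\qquad\Lambda=\log\Big(3+\frac{qL}\epsilon+\frac D{M^2\rho\epsilon}\Big),\qquad N=\frac{r^2}{\lambda\epsilon}+D\Lambda,\qquad c_0=\frac1{1312}.$$

**Algorithm 1** Annealed working sets for the soft structured SVM

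1. Initialize every working set with the piece of the true label.
2. For each epoch $\tau=0,\dots,K$:
   - Set $\eta=2^{K-\tau}\epsilon$, $\ n=D+r^2/(\lambda\eta)$ and $\beta=n/\eta$.
   - Set $T=\lceil224\,b^2n/c_0\rceil$ if $\tau<K$, and $T=\lceil b^2N\rceil$ if $\tau=K$.
   - Perform $T$ rounds. In each round, record $\bar w$ and draw $m\in\{1,\dots,M\}$ and $\alpha\in\{0,\dots,b\}$ uniformly and independently.
     - If $\alpha\ge1$, *probe*: query block $(m,\alpha)$ and add the piece to its working set.
     - If $\alpha=0$, *repair*: query all blocks of sample $m$. If some query has $\tilde v>2\eta$, add one such piece and repeat this step.
3. Return the average of the vectors $\bar w$ recorded in epoch $K$.

Probes make progress when the error is spread over many blocks. Repairs handle errors that are concentrated in a few blocks.

### 5.1 Convergence Rate

**Theorem 5.1.** *Algorithm 1 returns $w$ with $\mathbb E P_\rho(w)-g^*_\rho=O(\epsilon)$. Its expected number of block calls is*
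$$O\Big(b^2\Big(\frac{r^2}{\lambda\epsilon}+D\Lambda\Big)\Big).$$
*Both implied constants are absolute.*

The proof is in Appendix C. In the rate $O\big(q^2(\frac1{\lambda\epsilon}+\frac1{\rho\epsilon})\big)$ of MSH, the term $1/(\rho\epsilon)$ is thus replaced by $D$ times a logarithm.

Now take $\rho=\epsilon/(4D(BR+L)^2)$. Theorem 4.1 gives $P(w)-g^*\le P_\rho(w)-g^*_\rho+\epsilon/2$. Since $D/M\le q^2Y_{\max}$, the sample size disappears from $\Lambda$. Rescaling $\epsilon$ by a constant yields the following.

**Corollary 5.2.** *Let $\Lambda_0=\log(2+qY_{\max}(BR+L)/\epsilon)$. Weights with $\mathbb EP(w)-g^*\le\epsilon$ can be found with an expected number of*
$$O\Big(\frac{q^2R^2}{\lambda\epsilon}+q^2D\Lambda_0\Big)\ \text{factor calls},\qquad\text{or}\qquad O\Big(\frac{\bar R^2}{\lambda\epsilon}+D\Lambda_0\Big)\ \text{sweeps}.$$

The first bound keeps the first term in Corollary 5.3 of MSH, and replaces their $Mq^4/\epsilon^2$ by at most $Mq^3kY_{\max}\Lambda_0$. With disjoint weights, the sweep bound gives the smaller total of $O(q^2R^2/(\lambda\epsilon)+qD\Lambda_0)$ factor calls. Neither bound depends on $d$ or on the number of joint assignments of a factor.

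## 6 Lower Bound

We next show that both terms in the sweep bound are needed. The feature dimension is unrestricted, and a method must work for every valid tie-breaking rule of the oracle.

**Theorem 6.1.** *Let $N_0=\bar R^2/(\lambda\epsilon)$. Suppose that $N_0\ge10M$ and $L\ge40\epsilon$, and let $D_0\ge2\log_2N_0$ be an integer. Consider a randomized method that achieves $\mathbb EP(w)-g^*\le\epsilon$ on all instances with parameters $M,\lambda,\bar R,L$ and $D_m\le D_0$. On some such instance, its expected number of sweeps is*
$$\Omega\Big(\frac{\bar R^2}{\lambda\epsilon}+MD_0\Big).$$

The proof is in Appendix D. In this range, the sweep bound of Corollary 5.2 is optimal except for the factor $\Lambda_0$ in its second term.

## 7 Conclusion and Future Work

We have determined the worst-case bias of soft agreement constraints, and shown that the number of oracle calls need only grow logarithmically with the penalty strength. In the range of Theorem 6.1, this settles the sweep complexity of relaxed training up to one logarithmic factor.

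Two questions remain. First, for single factor calls, the upper and lower bounds on the term involving $D$ still differ by powers of $q$. Second, a round of Algorithm 1 needs far more computation than a Frank-Wolfe update. It would be useful to obtain the same oracle bound with cheap local updates.

# Supplementary Material

## A Proof of Theorem 4.1

The first inequality follows from $g\le g_\rho$. For the second, we use $g^*_\rho-g^*\le P_\rho(w^*)-P(w^*)$ and compare the two losses one sample at a time.

Fix a sample and any $\mu$ in (2). Let $t_{ci}\in[0,1]$ be the total variation distance between $\mu_{ci}$ and $\mu_i$. Draw $y_c\sim\mu_c$. For each $i\in c$, draw $y'_i$ given $y_i$ according to a maximal coupling of $\mu_{ci}$ and $\mu_i$. Then $y'_i\sim\mu_i$ and $\Pr(y_i\ne y'_i)=t_{ci}$. The laws $\mu'_c$ of the vectors $y'_c$, together with the unchanged $\mu_i$, satisfy the hard constraints. Changing one coordinate at a time gives
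$$\langle\theta_c(\cdot\,;w^*),\mu_c-\mu'_c\rangle\le\sum_{i\in c}\kappa_{ci}t_{ci}.$$

If $t_{ci}>0$, then $\mu_{ci}-\mu_i$ has $j$ positive entries for some $0<j<|Y_i|$. These entries sum to $t_{ci}$, and the others sum to $-t_{ci}$. By Cauchy–Schwarz,
$$\|\mu_{ci}-\mu_i\|^2\ge t_{ci}^2\Big(\frac1j+\frac1{|Y_i|-j}\Big)\ge\frac{t_{ci}^2}{a_i}.$$
The value of $\mu$ in (2) therefore exceeds the hard loss by at most $\sum_{c,i}\chi_i(\kappa_{ci})$. Averaging over samples proves the second inequality. Dropping the constraint $t\le1$ gives $\chi_i(\kappa)\le\rho Ma_i\kappa^2/2$, with equality if $\rho Ma_i\kappa\le1$. This proves the third.

Finally, $a_i\le|Y_i|/4$ and $\kappa_{ci}\le4BR+L$ imply $h^*\le4D(BR+L)^2$. In the last case of the theorem, let $w_c^*$ be the part of $w^*$ used by factor $c$. Then $\kappa_{ci}\le4R\|w^*_c\|$ and $\sum_c\|w^*_c\|^2\le B^2$, which gives the stated bound. ∎

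## B Proof of Theorem 4.2

Take $d=1$. Choose $Z_i\subset Y_i$ of size $\lfloor|Y_i|/2\rfloor$ that does not contain the true label. Omitting the sample index, set
$$\theta_c(y_c;w)=w\sum_{i\in c}\kappa_{ci}\mathbb 1\{y_i\in Z_i\},\qquad\theta_i(y_i;w)=-w\sum_{c\ni i}\kappa_{ci}\mathbb 1\{y_i\in Z_i\}.$$
Give the isolated variable three labels, with scores $0$, $Cw$ and $C(2-w)$, where $C=\lambda+\rho h^*$. Its maximum is $C+C|w-1|$.

The other scores cancel on consistent marginals. Hence $P(w)=\frac\lambda2w^2+C+C|w-1|$, so $w^*=1$ and the sensitivities are as prescribed.

For $w\ge0$, let $\mu_i$ be uniform on $Y_i\setminus Z_i$. Let $\mu_c$ be the product of the distributions $(1-t_{ci})\mu_i+t_{ci}\,\mathrm{Unif}(Z_i)$. The pair $(c,i)$ then contributes exactly $w\kappa_{ci}t_{ci}-t_{ci}^2/(2\rho Ma_i)$ to (2), and the $t_{ci}\in[0,1]$ can be chosen independently. For $w<0$, exchange $Z_i$ with its complement. The upper bound of Appendix A applies at every $w$, with sensitivities $|w|\kappa_{ci}$, so
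$$P_\rho(w)=P(w)+\frac1M\sum_{m,c,i}\chi_i(|w|\kappa^{(m)}_{ci}).$$
The added term is convex, and its derivative at $w=1$ lies in $[0,\rho h^*]$. Our choice of $C$ gives $0\in\partial P_\rho(1)$. Thus $g^*_\rho-g^*=P_\rho(1)-P(1)$, as claimed. ∎

On chains with $\lambda=1$, all $\kappa_{ci}=1$ and $\rho$ small enough, this instance has $B,R,L=O(1)$. Since $a_i\ge2|Y_i|/9$, its bias is at least $\rho D/9$.

## C Proof of Theorem 5.1

We use three standard facts.

- The Prékopa–Leindler inequality: if nonnegative measurable functions satisfy $f(\frac{x+y}2)\ge\sqrt{f_0(x)f_1(y)}$ for all $x,y$, then $(\int f)^2\ge\int f_0\int f_1$.
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- The entropy inequality: $\mathbb E_{p'}X\le\mathrm{KL}(p'\|p)+\log\mathbb E_pe^X$.

Until Section C.4 we work within one epoch, where
$$\beta\lambda\ge r^2/\eta^2,\qquad M/\beta\le D/\beta\le\eta.\tag{5}$$
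Write $\hat g=\frac\lambda2\|w\|^2+\frac1M\sum_mu_m$, where
$$u_m=\sum_\alpha\hat\sigma_{m\alpha}+\frac{\rho M}2\|\delta^{(m)}\|^2,\qquad\hat F_m(w)=\min_{\delta^{(m)}}u_m(w,\delta^{(m)}).$$
The functions $u_m$, $\hat F_m$ and $F_m$ are $br$-Lipschitz in $w$. The function $H$ is $\rho$-strongly convex and $\|w(\delta)\|\le br/\lambda$, so all means below are finite.

Let $\hat g^*=\min\hat g$. Our potential is $\Phi=-\log\int e^{-\beta H}$. Adding pieces cannot decrease $\Phi$, and we call the increase the *gain*.

### C.1 Concentration

**Lemma C.1.** *Let $p'$ be a density with $\mathrm{KL}(p'\|p)\le J$.*

*(a) For every 1-Lipschitz $\varphi$, we have $\mathbb E_{p'}\varphi(w(\delta))-\mathbb E_p\varphi(w(\delta))\le2\sqrt{J/(\beta\lambda)}$.*

*(b) For every set $I$ of coordinates of $\delta$, we have $\mathbb E_{p'}[H-\min_{\delta_I}H]\le2(J+|I|)/\beta$.*

*Proof.* For (a) we adapt the argument of Maurey (1991). Evaluating $\hat g$ at the midpoint of $(w(\delta_0),\delta_0)$ and $(w(\delta_1),\delta_1)$ gives
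$$H\Big(\frac{\delta_0+\delta_1}2\Big)\le\frac{H(\delta_0)+H(\delta_1)}2-\frac\lambda8\|w(\delta_0)-w(\delta_1)\|^2.$$
For $t>0$ we have $tx/2-\beta\lambda x^2/8\le t^2/(2\beta\lambda)$. Prékopa–Leindler therefore applies to $f_0=e^{t\varphi-\beta H}$, $f_1=e^{-t\varphi-\beta H}$ and $f=e^{t^2/(2\beta\lambda)-\beta H}$. It gives
$$\mathbb E_pe^{t\varphi}\ \mathbb E_pe^{-t\varphi}\le e^{t^2/(\beta\lambda)}.$$
By Jensen's inequality, $\log\mathbb E_pe^{t(\varphi-\mathbb E_p\varphi)}\le t^2/(\beta\lambda)$. Apply the entropy inequality and optimize over $t$.

For (b), let $X=\beta(H-\min_{\delta_I}H)$. Fix the coordinates outside $I$ and translate the minimizer to the origin. Convexity gives $X(x/2)\le X(x)/2$, so $\int e^{-X/2}\le2^{|I|}\int e^{-X}$. Hence $\mathbb E_pe^{X/2}\le2^{|I|}$. Apply the entropy inequality to $X/2$. ∎

### C.2 The Gain of One Piece

**Lemma C.2.** *If $v=\mathbb E_p[\ell(z)-\hat\sigma_{m\alpha}(z)]\ge0$, then adding $\ell$ to block $(m,\alpha)$ has gain $J\ge c_0\min\{1,v^2/\eta^2\}$.*

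*Proof.* The function $f=(\ell-\hat\sigma_{m\alpha})/\eta$ is jointly concave, and is $(2r/\eta)$-Lipschitz in $w$. Let $U=f(w(\delta),\delta)$. Strong convexity in $w$ and (5) give, for every $w$,
$$\beta\big(\hat g(w,\delta)-H(\delta)\big)\ge\frac{\beta\lambda}2\|w-w(\delta)\|^2\ge\frac{(f(w,\delta)-U)^2}8.\tag{6}$$
Adding $\ell$ increases $\beta\hat g$ by $(\beta\eta/M)f_+\ge f_+$. The new function $H'$ therefore satisfies
$$\beta(H'-H)\ge\min_x\Big[\frac{(x-U)^2}8+x_+\Big]\ge\frac{\min\{1,U_+^2\}}8.$$
The last step holds because the minimum is nonnegative, is nondecreasing in $U$, and equals $U^2/8$ for $U\in[0,4]$. Consequently,
$$J=-\log\mathbb E_pe^{-\beta(H'-H)}\ge\mathbb E_p\big[1-e^{-\beta(H'-H)}\big]\ge\tfrac1{16}\,\mathbb E_p\min\{1,U_+^2\}.\tag{7}$$

It remains to show that the mean of $U_+$ does not come only from rare large values. Define
$$\Xi(t)=e^{\Phi}\int\exp\Big(-\beta\inf_w\{\hat g(w,\delta):f(w,\delta)\ge t\}\Big)\,d\delta,$$
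with $\inf\emptyset=\infty$. Since $f$ is concave, the infimum is jointly convex in $(t,\delta)$. Thus $\Xi$ is log-concave, and it is also nonincreasing. Let $G(t)=\Pr_p(U\ge t)$. Taking $w=w(\delta)$ for the lower bound and using (6) for the upper bound, we get
$$G(t)\le\Xi(t)\le\mathbb E_pe^{-(t-U)_+^2/8}.\tag{8}$$

Every random variable satisfies $\Pr(G(U)\le s)\le s$ for $s\in[0,1]$, so $\mathbb E_p\log G(U)\ge-1$. Since $\mathbb E_pU\ge0$, Jensen's inequality gives
$$\log\Xi(0)\ge\log\Xi(\mathbb E_pU)\ge\mathbb E_p\log\Xi(U)\ge-1.$$

Let $\nu=\mathbb E_pU_+\ge v/\eta$. By (8), $\int_0^\infty\Xi\le\nu+\sqrt{2\pi}$. Log-concavity gives $\Xi(0)\Xi(s+t)\le\Xi(s)\Xi(t)$ for $s,t\ge0$. Integrating over both variables yields $\int_0^\infty t\,\Xi(t)\,dt\le e(\int_0^\infty\Xi)^2$. Hence
$$\mathbb E_pU_+^2=2\int_0^\infty tG(t)\,dt\le2e(\nu+\sqrt{2\pi})^2\le2e(1+2\pi)(1+\nu^2)\le40(1+\nu^2).$$
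Finally, apply Cauchy–Schwarz to $U_+=\min\{1,U_+\}\max\{1,U_+\}$:
$$\nu^2\le41(1+\nu^2)\,\mathbb E_p\min\{1,U_+^2\}.$$
So $\mathbb E_p\min\{1,U_+^2\}\ge\min\{1,\nu^2\}/82$, and (7) completes the proof. ∎

### C.3 The Gain of One Round

**Lemma C.3.** *Fix the state at the start of a round, and let $J$ be the gain of that round. Then*
$$P_\rho(\bar w)-\hat g^*\le7\eta+\frac{28b^2\eta}{c_0}\,\mathbb EJ.\tag{9}$$

*Proof.* Let $V_m=F_m(\bar w)-\mathbb E_pu_m(z)$. By Jensen's inequality and Lemma C.1(b) with $p'=p$,
$$P_\rho(\bar w)\le\mathbb E_pH+\frac1M\sum_mV_m\le\hat g^*+2\eta+\frac1M\sum_mV_m.\tag{10}$$
Let $J_{m\alpha}$ be the gain if the round draws $(m,\alpha)$. We claim that for all query answers satisfying (4),
$$V_m\le3\eta+\frac{2MD_m}\beta+\frac{14b\eta}{c_0}\sum_{\alpha=0}^bJ_{m\alpha}.\tag{11}$$
Averaging (11) over $m$, and using (5), (10) and $b+1\le2b$, gives (9).

To prove the claim, put $s_\alpha=\sigma_{m\alpha}(\bar z)-\mathbb E_p\hat\sigma_{m\alpha}(z)$. Using $\bar\delta^{(m)}$ as a candidate in the minimum defining $F_m$, and applying Jensen's inequality to the quadratic term, gives
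$$V_m\le\sum_{\alpha=1}^bs_\alpha.\tag{12}$$
A query of block $\alpha$ has $s_\alpha-\eta/b\le v\le s_\alpha$.

*Case 1: all $s_\alpha\le4\eta$.* Lemma C.2 shows that a probe of block $\alpha$ has $v\le4\eta\sqrt{J_{m\alpha}/c_0}$. Since $4\sqrt x\le2/b+2bx$,
$$s_\alpha\le3\eta/b+2b\eta J_{m\alpha}/c_0.$$
Summing over $\alpha$ proves (11).

*Case 2: some $s_\alpha>4\eta$.* A repair then adds at least one piece. Every piece that it adds has $v>\eta$, so the piece is new and has gain at least $c_0$. The repair therefore terminates, and its gain $J_0=J_{m0}$ is at least $c_0$.

Use primes for the state after the repair. Thus $z'=(w'(\delta),\delta)$ and $\bar w'=\mathbb E_{p'}w'(\delta)$, while $z=(w(\delta),\delta)$ still uses the old model. At termination, (4) gives $s'_\alpha\le4\eta$ for every $\alpha$. Applying (12) to the new state gives
$$F_m(\bar w')\le\mathbb E_{p'}u'_m(z')+4b\eta.\tag{13}$$

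We now transfer this bound to the old state. By the definitions of $p$ and $p'$,
$$J_0=\mathrm{KL}(p'\|p)+\beta\,\mathbb E_{p'}[H'-H].$$
Only sample $m$ has changed, so strong convexity gives
$$H'(\delta)-H(\delta)\ge\frac\lambda2\|w'(\delta)-w(\delta)\|^2+\frac1M(u'_m-u_m)(z').$$
All of these terms are nonnegative. With $\omega=\sqrt{J_0/(\beta\lambda)}$, we obtain
$$\mathrm{KL}(p'\|p)\le J_0,\qquad\mathbb E_{p'}\|w'(\delta)-w(\delta)\|\le\sqrt2\,\omega,\qquad\mathbb E_{p'}(u'_m-u_m)(z')\le\frac{MJ_0}\beta.$$
Lemma C.1(a), applied to linear functions, now gives $\|\bar w'-\bar w\|\le(2+\sqrt2)\omega$. By the Lipschitz bounds,
$$F_m(\bar w)\le F_m(\bar w')+(2+\sqrt2)br\omega,\qquad\mathbb E_{p'}u'_m(z')\le\mathbb E_{p'}u_m(z)+\sqrt2\,br\omega+\frac{MJ_0}\beta.\tag{14}$$

Next, reoptimizing $\delta^{(m)}$ while holding the weights at $w(\delta)$ shows that
$$u_m(z)-\hat F_m(w(\delta))\le M\Big(H(\delta)-\min_{\delta^{(m)}}H\Big).$$
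Apply Lemma C.1(b) to the right side and Lemma C.1(a) to $\hat F_m$. Since $\hat F_m(w(\delta))\le u_m(z)$, this yields
$$\mathbb E_{p'}u_m(z)\le\mathbb E_pu_m(z)+2br\omega+\frac{2M(J_0+D_m)}\beta.\tag{15}$$
By (5), $r\omega\le\eta\sqrt{J_0}$ and $M/\beta\le\eta$. Combining (13)–(15), we get
$$V_m\le4b\eta+7b\eta\sqrt{J_0}+3\eta J_0+\frac{2MD_m}\beta\le\frac{14b\eta J_0}{c_0}+\frac{2MD_m}\beta,$$
where the last step uses $J_0\ge c_0$. This proves (11). ∎

### C.4 Summing over Epochs

Write $\Phi=\beta\hat g^*+S$, where $S=-\log\int e^{-\beta(H-\hat g^*)}$. We first show that
$$\frac D2\log\frac{\beta\rho}{2\pi}\le S\le D\log\Big(\frac e2\Big(\frac\beta M+\sqrt{\beta\rho}\Big)\Big).\tag{16}$$
The lower bound follows from the $\rho$-strong convexity of $H$.

For the upper bound, let $(\hat w,\hat\delta)$ minimize $\hat g$. In any sum of one piece per block, every coordinate of $\delta$ has a coefficient in $\{-1,0,1\}$. Therefore
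$$H(\hat\delta+x)-\hat g^*\le\hat g(\hat w,\hat\delta+x)-\hat g^*\le\frac{\|x\|_1}M+\rho\hat\delta^\top x+\frac\rho2\|x\|^2.$$
Let $s=(\beta/M+\sqrt{\beta\rho})^{-1}$. The right side has average at most $D/\beta$ over $[-s,s]^D$. Jensen's inequality gives $e^{-S}\ge(2s/e)^D$, which proves (16).

Index the parameters by their epoch. Let $W_\tau$ and $\Sigma_\tau$ be the expected increases of $\Phi$ and $S$ during epoch $\tau$. They are finite because there are finitely many possible working sets. We have $\beta_\tau\le\beta_{\tau+1}\le4\beta_\tau$, and raising $\beta$ between epochs cannot decrease $S$. Hence $\sum_\tau\Sigma_\tau$ is at most the expected final value of $S$ minus its initial value. By (16),
$$\sum_\tau\Sigma_\tau\le D\log\Big(2^{K+2}\Big(1+\sqrt{\frac{n_K}D\cdot\frac D{M^2\rho\epsilon}}\Big)\Big)\le D(K+2)+\sqrt{Dn_K}+D\Lambda=O(N).$$
Also, $\sum_\tau n_\tau\le(K+1)D+2r^2/(\lambda\epsilon)=O(N)$.

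Let $w_\tau$ be the average of the vectors recorded in epoch $\tau$, and let $\hat g^*_\tau$ be the model minimum at its end. Set $\Gamma_\tau=\mathbb E[P_\rho(w_\tau)-\hat g^*_\tau]\ge0$. The model minimum is nondecreasing and $P_\rho$ is convex, so averaging (9) gives
$$\Gamma_\tau\le7\eta_\tau+\frac{28b^2\eta_\tau W_\tau}{c_0T_\tau}.\tag{17}$$
For $\tau<K$, the last term is at most $W_\tau/(8\beta_\tau)$. Since $\hat g^*_{\tau+1}\le g^*_\rho\le P_\rho(w_\tau)$,
$$W_{\tau+1}\le\beta_{\tau+1}\Gamma_\tau+\Sigma_{\tau+1}\le28n_\tau+\tfrac12W_\tau+\Sigma_{\tau+1}.$$
The initial pieces sum to zero, so the initial model minimum is $0$. Moreover, $g^*_\rho\le g_\rho(0,0)\le qL\le\eta_0$. Thus $W_0\le n_0+\Sigma_0$, and summing the recursion gives $\sum_\tau W_\tau=O(N)$.

For the last epoch, (17) and $T_K\ge b^2N$ now give
$$\mathbb EP_\rho(w_K)-g^*_\rho\le\Gamma_K=O(\epsilon).$$

Finally, a repair that adds $j$ pieces makes $b(j+1)$ calls and has gain at least $c_0j$. Repairs are drawn with probability $1/(b+1)$, so a round makes at most $2+b\,\mathbb EJ/c_0$ calls in expectation. The expected total is at most
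$$2\sum_\tau T_\tau+\frac b{c_0}\sum_\tau W_\tau=O(b^2N).\qquad∎$$

## D Proof of Theorem 6.1

We give one random family of instances for each term. Both use the sign-guessing technique of Braun et al. (2017); see also Garg et al. (2021).

In each family, some assignments carry hidden data. For a given call, the *optimistic score* of an assignment is its largest score, including the $\delta$ terms, over all possible values of its hidden data. The oracle inspects assignments in decreasing order of optimistic score, and stops when one attains that score or none remain. It returns the best assignment among those inspected and those without hidden data. Ties are broken by index. The answer is an exact maximizer.

We reveal all inspected data to the method, which can only help it, and count only first inspections. Let $Q$ be the expected number of sweeps on the random instance.

**The first term.** Let $n=\lfloor N_0/9\rfloor$, so that $n\ge N_0/18$. All samples are identical. Each has zero singleton scores and one factor on $\max\{2,\lceil\log_2(n+1)\rceil\}$ binary variables, so $D_m\le D_0$. Number $n$ incorrect assignments by $y=1,\dots,n$. Give them scores $L+\bar R\zeta_yw_y$, where the hidden signs $\zeta_y$ are independent and uniform. All other scores are zero. Then
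$$P(w)=\frac\lambda2\|w\|^2+\max\Big\{0,\ L+\bar R\max_y\zeta_yw_y\Big\}.$$
Since $\bar R^2/(\lambda n)\le18\epsilon\le L$, the point $w=-\bar R\zeta/(\lambda n)$ has value $L-\bar R^2/(2\lambda n)\le L-4.5\epsilon$. In contrast, $P(w)\ge L$ if $\zeta_yw_y\ge0$ for some $y$.

Each first inspection ends the call with conditional probability at least $1/2$. The expected number of inspections is therefore at most $2Q$. If $Q\le n/4$, then with probability at least $1/2$ some sign is never inspected. That sign satisfies $\zeta_yw_y\ge0$ at the output with conditional probability at least $1/2$. The expected error is then at least $4.5\epsilon/4>\epsilon$. Hence $Q>n/4=\Omega(N_0)$.

**The second term.** The hypotheses imply $D_0\ge7$, so $Y=D_0-3\ge D_0/2$. Each sample has a variable with labels $\{0,\dots,Y\}$, a binary variable on which no score $\theta$ depends, and one factor containing both. Thus $D_m=D_0$. The true label of the first variable is $0$, and its scores are zero.

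Independently for each sample, plant a uniform label $y^*\in\{1,\dots,Y\}$ and set $(A_{y^*},A'_{y^*})=(1,1)$. For every other nonzero label, draw $(A_y,A'_y)$ independently and uniformly from $\{(1,0),(0,1)\}$. Draw independent uniform signs $\zeta_y$ for all nonzero labels. With $w\in\mathbb R^M$, the scores of sample $m$ are
$$\theta_1(y)=\tfrac L2A_y,\qquad\theta_c(y,\cdot)=\tfrac L2A'_y+\bar R\zeta_yw_m.$$
The hard loss is $\max_y[\theta_1(y)+\theta_c(y,\cdot)]$, so $P$ separates over the coordinates $w_m$.

If $\zeta_{y^*}w_m\ge0$, then coordinate $m$ contributes at least $L/M$ to $P$. At $w_m=-10\epsilon\zeta_{y^*}/\bar R$, the loss is $L-10\epsilon$ because $L\ge40\epsilon$. The regularizer there is at most $5\epsilon/M$ because $N_0\ge10M$. A wrong sign thus costs at least $5\epsilon/M$.

Two calls in a sweep involve hidden data, and each first inspection ends its call with conditional probability at least $1/4$. If $I_m$ labels are inspected in sample $m$, then $\sum_m\mathbb EI_m\le8Q$. Until $y^*$ is found, each of the first $\lfloor Y/2\rfloor$ inspections finds it with conditional probability at most $2/Y$. Together with Markov's inequality, this gives
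$$\Pr(y^*\text{ is inspected in sample }m)\le\frac{2\,\mathbb EI_m}Y+\Pr(I_m>Y/2)\le\frac{4\,\mathbb EI_m}Y.$$
If $Q\le MY/64$, then in expectation at least $M/2$ planted labels are never inspected. Their signs remain uniform given all revealed data. The expected error is then at least $\frac M2\cdot\frac12\cdot\frac{5\epsilon}M>\epsilon$. Hence $Q>MY/64=\Omega(MD_0)$.

The larger of the two lower bounds is at least half of their sum, which proves the theorem. ∎
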